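\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\zon}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bh}{\mathbf{h}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
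\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\bnu}{\bm{\nu}}\newcommand{\bmu}{\bm{\mu}}\newcommand{\brho}{\bm{\rho}}
\newcommand{\bSig}{\bm{\Sigma}}

\title{A Short Proof of the Zonotopic Mixture Filter Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zonotopic mixture filter of Gonz\'alez, Cede\~no and Puig estimates the state of a linear system whose noises lie in independently drawn zonotopes, those of the output noise being full-dimensional. For a fixed data record generated by the model, their main theorem asserts that each branch of the filter encloses the states compatible with it, that the weights are the prior conditioned on the surviving branches, and that a Kalman-type gain minimizes every weighted Frobenius radius of the updated zonotope. This paper gives a short, self-contained proof of the whole theorem. Both filter updates are written as one elimination step on a pair of linear equations. The enclosure then follows from a subtraction, the weights from a product, and the gain from the Pythagorean theorem.
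\end{abstract}

\section{Introduction}

A state estimator combines a dynamical model with measurements, and what it can guarantee depends on what is assumed about the noise. A noise distribution leads to the Kalman filter \cite{kalman} and, for Gaussian mixtures, to the Gaussian sum filter \cite{alspach}. A noise bound leads to set-membership estimators, among them those based on zonotopes \cite{alamo,combastel} and constrained zonotopes \cite{scott}.

Several methods use both kinds of information, for example by attaching masses to boxes \cite{nassreddine} or densities to zonotopes \cite{kousik}. The zonotopic mixture filter (ZMF) of Gonz\'alez, Cede\~no and Puig \cite{zmf} treats noise that lies in a randomly selected zonotope. It runs one zonotopic Kalman filter \cite{combastel} for each sequence of selections and gives each a weight. Its main properties are collected in \cite[Theorem~1]{zmf}.

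The proof in \cite{zmf}, the only one we know of, has three separate parts. An induction with Minkowski sums gives the enclosures. A second induction, which tracks the normalizing constants, gives the weights. Each of these treats the measurement update and the time update in turn. The optimality of the gain is imported from \cite{combastel}. Such gains are usually derived by expanding a trace and differentiating it with respect to a matrix, as in \cite[Theorem~3.3]{li}.

This paper starts from the observation that, in either update, the new generator matrix is $\bF-\bG\bH$. Here $\bG$ is the gain, and $\bF$ and $\bH$ express the state and the innovation through one vector of bounded coefficients. The contributions are the following.
\begin{enumerate}[label=C\arabic*,leftmargin=*]
\item We prove all of \cite[Theorem~1]{zmf} from this representation, under its original assumptions (Theorem~\ref{thm:zmf}). Filtered and predicted quantities are handled together. The proof needs no set arithmetic, no matrix calculus and no earlier result on the zonotopic Kalman filter.
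\item We obtain both small-dispersion statements of \cite[Theorem~2]{zmf} from one argument (Theorem~\ref{thm:limit}). As in \cite{zmf}, they concern a finite record generated by point-mass noise from a known initial state, and the Gaussian sum filter has mode-independent covariances.
\end{enumerate}

The ingredients are classical, and only their arrangement is claimed here. Adding a multiple of a vanishing output residual is the mechanism behind the enclosures of \cite{alamo,combastel,zmf}. In the coefficient form used below, it is the constraint elimination of \cite{scott}. The view of the gain as an orthogonal projection goes back to \cite{kalman}. In a measurement update, $\bH$ and $\bF$ are, up to the order and signs of their columns, the block rows of the array used in square-root Kalman filtering \cite{kailath}. Postponing the normalization of weights is standard in Bayesian filtering \cite{sarkka}.

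Section~\ref{sec:setup} fixes the model. Section~\ref{sec:zmf} states and proves the main theorem and presents the small-dispersion result, whose proof is in Appendix~A. Conclusions are drawn in Section~\ref{sec:conclusions}.

\section{System description and problem formulation}
\label{sec:setup}

\subsection{Notation and preliminaries}

We abbreviate $\bx_1,\dots,\bx_t$ as $\bx_{1:t}$ and write $\ind\{\cdot\}$ for an indicator. The zonotope with center $\bz$ and generator matrix $\bE$ is
\[
\zon{\bz}{\bE}=\{\bz+\bE\bs:\|\bs\|_\infty\le1\}.
\]
Changing the sign of a column of $\bE$ does not change this set. For a symmetric $\bW\succ\0$, the $F_\bW$-radius of the zonotope is $\|\bE\|_\bW:=(\operatorname{tr}\{\bW\bE\bE^\top\})^{1/2}$. This is the norm of $\bE$ for the inner product $\operatorname{tr}\{\bW\mathbf{X}\mathbf{Y}^\top\}$.

\subsection{System model}
\label{subsec:model}

The system is
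\begin{equation}
\label{eq:system}
\bx_{t+1}=\bA\bx_t+\bB\bu_t+\bw_t,\qquad \by_t=\bC\bx_t+\bD\bu_t+\bv_t,
\end{equation}
with $\bx_t\in\mathbb{R}^{n_x}$, $\by_t\in\mathbb{R}^{n_y}$, known matrices and a deterministic input $\bu_t$. The unknowns satisfy
\[
\bx_1\in\zon{\bar\bx_1}{\bE_1},\qquad
\bw_t\in\zon{\bmu_{m_t}}{\bQ_{m_t}},\qquad
\bv_t\in\zon{\brho_{n_t}}{\bR_{n_t}},
\]
where $\bR_j\bR_j^\top\succ\0$ for every $j$. The modes $m_t\in\{1,\dots,W\}$ and $n_t\in\{1,\dots,V\}$, $t\ge1$, are mutually independent and do not depend on $\bx_1$. Their probabilities are $\mathbb{P}\{m_t=i\}=\alpha_i>0$ and $\mathbb{P}\{n_t=j\}=\eta_j>0$. Nothing is assumed about the position of a noise vector inside its zonotope.

\subsection{Problem statement}

A record $\{\bu_{1:N},\by_{1:N}\}$ generated by this model is given. The task is to enclose the states compatible with each sequence of modes, and to weight the sequences that have not been ruled out. As in \cite{zmf}, the record is held fixed. Every set computed from it is therefore deterministic, and probabilities refer to the modes alone.

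\section{The zonotopic mixture filter}
\label{sec:zmf}

\subsection{Mode histories and consistency}

The filter passes through the stages $1|0,\ 1|1,\ 2|1,\dots,N|N,\ N{+}1|N$. At stage $t|\tau$ it estimates $\bx_t$ from $\by_{1:\tau}$. The corresponding \emph{mode histories} are
\[
\bh_{t|t-1}=(n_1,m_1,\dots,n_{t-1},m_{t-1}),\qquad \bh_{t|t}=(\bh_{t|t-1},n_t),
\]
so each update appends one mode. Let $\mathcal{H}_{t|\tau}$ be the finite set of possible values $h$ of $\bh_{t|\tau}$. By independence, the prior $\pi^h:=\mathbb{P}\{\bh_{t|\tau}=h\}$ is the product of the probabilities of the entries of $h$.

\begin{definition}
A trajectory $\bx_{1:t}$ is \emph{consistent} with $h\in\mathcal{H}_{t|\tau}$ if $\bx_1\in\zon{\bar\bx_1}{\bE_1}$ and some noises $\bw_{1:t-1}$, $\bv_{1:\tau}$ in the zonotopes selected by $h$ produce $\bx_{1:t}$ and the recorded $\by_{1:\tau}$ through \eqref{eq:system}. A history with no consistent trajectory is \emph{falsified}.
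\end{definition}

\subsection{The filter and its properties}

The next result is \cite[Theorem~1]{zmf}, with the branches labeled by their histories instead of by integers. In an update, unprimed quantities belong to a history $h$ and primed ones to its extension $h'$. Elsewhere, a superscript names the history.

\begin{theorem}[Zonotopic mixture filter, \cite{zmf}]
\label{thm:zmf}
Fix a record generated by the model of Section~\ref{subsec:model}. Give the empty history the values $\xh=\bar\bx_1$, $\bE=\bE_1$ and $b=\gamma=1$, and perform the following updates for $t=1,\dots,N$.

\emph{Measurement update}: For $h\in\mathcal{H}_{t|t-1}$ and $h'=(h,j)$, choose any gain $\bG\in\mathbb{R}^{n_x\times n_y}$, possibly different for each $h'$, and set
\begin{align*}
\bnu&=\by_t-\bC\xh-\bD\bu_t-\brho_j, & c&=\ind\{\bnu\in\zon{\0}{[\bC\bE,\ \bR_j]}\},\\
\xh'&=\xh+\bG\bnu, & \bE'&=[(\bI-\bG\bC)\bE,\ \bG\bR_j],\\
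b'&=c\,b, & \gamma'&=\eta_j\,c\,\gamma/Z_t,
\end{align*}
where $Z_t$ is the sum of $\eta_j c\gamma$ over all $h'\in\mathcal{H}_{t|t}$.

\emph{Time update}: For $h\in\mathcal{H}_{t|t}$ and $h'=(h,i)$, set
\[
\xh'=\bA\xh+\bB\bu_t+\bmu_i,\qquad \bE'=[\bA\bE,\ \bQ_i],\qquad b'=b,\qquad \gamma'=\alpha_i\gamma.
\]

Let $\mathcal{A}_{t|\tau}:=\{h\in\mathcal{H}_{t|\tau}:b^h=1\}$ be the set of surviving histories. Then every $Z_t$ is positive, and the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item At every stage $t|\tau$, filtered or predicted, if $\bx_{1:t}$ is consistent with $h\in\mathcal{H}_{t|\tau}$, then $\bx_t\in\zon{\xh^h}{\bE^h}$ and $h\in\mathcal{A}_{t|\tau}$. In particular, $h$ is falsified whenever $b^h=0$.
\item At every stage $t|\tau$ and for every $h\in\mathcal{H}_{t|\tau}$,
\begin{equation}
\label{eq:weights}
\gamma^h=\frac{\pi^hb^h}{\sum_{g\in\mathcal{H}_{t|\tau}}\pi^gb^g},
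\end{equation}
and this number equals $\mathbb{P}\{\bh_{t|\tau}=h\mid\bh_{t|\tau}\in\mathcal{A}_{t|\tau}\}$.
\item In every measurement update and for every $\bW\succ\0$, the radius $\|\bE'\|_\bW$ is minimized over all gains $\bG$ by
\begin{equation}
\label{eq:gain}
\bL:=\bP\bC^\top(\bC\bP\bC^\top+\bR_j\bR_j^\top)^{-1},\qquad \bP:=\bE\bE^\top.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Regard a time update as a step in which nothing is measured, with $\bnu=\0$ and $\bG=\0$. Both updates then read
\begin{equation}
\label{eq:step}
\xh'=\bz+\bG\bnu,\qquad \bE'=\bF-\bG\bH,\qquad c=\ind\{\bnu\in\zon{\0}{\bH}\},\qquad b'=c\,b,
\end{equation}
where
\[
\begin{array}{l|ccc}
 & \bz & \bF & \bH\\ \hline
\text{measurement update} & \xh & [\bE,\ \0] & [\bC\bE,\ -\bR_j]\\
\text{time update} & \bA\xh+\bB\bu_t+\bmu_i & [\bA\bE,\ \bQ_i] & \0
\end{array}
\]

\emph{Part (i).} Follow a consistent trajectory along its history. At stage $1|0$, its state lies in $\zon{\xh}{\bE}$ and $b=1$. Suppose that this holds before an update at time $t$. Write $\bx_t=\xh+\bE\ba$, and write the noise of the update as $\bv_t=\brho_j-\bR_j\br$ or $\bw_t=\bmu_i+\bQ_i\br$, where the stacked vector $\bs=(\ba,\br)$ has $\|\bs\|_\infty\le1$. Let $\bx'$ be the state to be enclosed next, namely $\bx_t$ or $\bx_{t+1}$, respectively. By \eqref{eq:system},
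\begin{equation}
\label{eq:pair}
\bx'=\bz+\bF\bs,\qquad \bnu=\bH\bs.
\end{equation}
The second equation gives $c=1$, so $b'=1$. Subtracting $\bG$ times the second equation from the first gives $\bx'=\xh'+\bE'\bs\in\zon{\xh'}{\bE'}$. Both properties therefore hold at every stage.

\emph{Part (ii).} By Part (i), the history that generated the record has $c=1$ throughout. Its weight thus stays positive, and so does every $Z_t$. Now $\gamma$ and $\pi b$ both start at $1$, and each update multiplies both by $c$ times the probability of the appended mode. They differ only through the divisors $Z_t$, which are common to all histories. Hence $\gamma^h$ is proportional to $\pi^hb^h$ at each stage. The weights sum to one, by the definition of $Z_t$ and because $\sum_i\alpha_i=1$, so \eqref{eq:weights} follows. Since $b^h=\ind\{h\in\mathcal{A}_{t|\tau}\}$, this ratio is the stated conditional probability.

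\emph{Part (iii).} Here $\bF\bH^\top=\bP\bC^\top$ and $\bH\bH^\top=\bC\bP\bC^\top+\bR_j\bR_j^\top\succ\0$, so \eqref{eq:gain} says that $(\bF-\bL\bH)\bH^\top=\0$. The two terms of $\bE'=(\bF-\bL\bH)+(\bL-\bG)\bH$ are thus orthogonal for every $\bW$, and
\begin{equation}
\label{eq:pythagoras}
\|\bE'\|_\bW^2=\|\bF-\bL\bH\|_\bW^2+\|(\bL-\bG)\bH\|_\bW^2 .
\end{equation}
The right-hand side is smallest at $\bG=\bL$.
\end{proof}

\begin{remark}
In a measurement update $\bH$ has full row rank, so \eqref{eq:pythagoras} also shows that $\bL$ is the only minimizer.
\end{remark}

The coverage bound of \cite[Corollary~1]{zmf} follows as it does there.

\begin{corollary}
In the setting of Theorem~\ref{thm:zmf}, let $\mathcal{X}(h)$ be the set of final states of the trajectories consistent with $h$. For the fixed record and every $\mathcal{S}\subseteq\mathcal{H}_{t|\tau}$,
\[
\mathbb{P}\Big\{\mathcal{X}(\bh_{t|\tau})\subseteq\bigcup_{h\in\mathcal{S}}\zon{\xh^h}{\bE^h}\ \Big|\ \bh_{t|\tau}\in\mathcal{A}_{t|\tau}\Big\}\ge\sum_{h\in\mathcal{S}}\gamma^h .
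\]
\end{corollary}

\begin{proof}
By Part (i), the inclusion holds whenever $\bh_{t|\tau}\in\mathcal{S}$. By Part (ii), the latter event has conditional probability $\sum_{h\in\mathcal{S}}\gamma^h$.
\end{proof}

\subsection{Relation to the Gaussian sum and discrete Bayes filters}

Two other filters arise from the recursion of Theorem~\ref{thm:zmf} by changing the factor $c$ in the measurement update.

The \emph{discrete Bayes filter} (DBF) takes $\bG=\0$ and $c=\ind\{\bnu=\0\}$, and places mass $\gamma^h$ at $\xh^h$. It belongs to the point-mass model
\begin{equation}
\label{eq:pointmass}
\bx_1=\bar\bx_1,\qquad \bw_t=\bmu_{m_t},\qquad \bv_t=\brho_{n_t}.
\end{equation}

The \emph{Gaussian sum filter} (GSF) \cite{alspach} takes for $\bE_1$, $\bQ_i$ and $\bR_j$ square roots of the initial and noise covariances, and uses $\bG=\bL$. Then $\bE\bE^\top$ follows the Kalman covariance recursion, and $\bH\bH^\top$ is the innovation covariance. The factor $c$ is the density of $\mathcal{N}(\0,\bH\bH^\top)$ at $\bnu$, and the posterior is $\sum_h\gamma^h\mathcal{N}(\xh^h,\bE^h\bE^{h\top})$. If the covariances do not depend on the modes, all histories of a stage share $\bH\bH^\top$. The constant in the density then cancels from the weights, and we may take
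\begin{equation}
\label{eq:gsf}
c=\exp\big(-\tfrac12\bnu^\top(\bH\bH^\top)^{-1}\bnu\big).
\end{equation}

\begin{theorem}[Small dispersion, {\cite[Theorem~2]{zmf}}]
\label{thm:limit}
Fix a record of finite length $N$ generated by \eqref{eq:system} and \eqref{eq:pointmass}, and let $\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item Run the ZMF with generator matrices $\varepsilon\bE_1$, $\varepsilon\bQ_i$, $\varepsilon\bR_j$ and the gain \eqref{eq:gain}. Its generator matrices are proportional to $\varepsilon$. There is an $\varepsilon^*>0$ such that, for $\varepsilon<\varepsilon^*$ and at every stage, its weights and its centers of positive weight equal those of the DBF.
\item Run the GSF with initial covariance $\varepsilon^2\bSig_1$ and mode-independent noise covariances $\varepsilon^2\bSig^w\succ\0$ and $\varepsilon^2\bSig^v\succ\0$. As $\varepsilon\to0$, its weights at every stage tend to those of the DBF, and its posterior tends weakly to that of the DBF.
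\end{enumerate}
\end{theorem}

\begin{proof}
The argument is given in Appendix~A.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Each update of the zonotopic mixture filter subtracts a multiple of the innovation equation from the state equation in \eqref{eq:pair}. Any multiple preserves the enclosure, and the least-squares multiple minimizes every $F_\bW$-radius. The weights multiply prior probabilities by tests of whether the innovation equation has a solution in the unit cube. These facts prove the main theorem of \cite{zmf} in full. The mixture reduction scheme of that paper is a separate result and has not been revisited here.

\section*{Appendix A: Proof of Theorem~\ref{thm:limit}}

\begin{proof}
Call a history \emph{exact} if all the innovations along it vanish. Since $\bG\0=\0$, the gains have no effect on the center of a branch until a nonzero innovation occurs. The three filters therefore have the same exact histories, with the same centers on them. In the DBF the centers follow the trajectory that a history determines under \eqref{eq:pointmass}. So a history is exact precisely when that trajectory reproduces the record, and the history that generated the record is exact.

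The derivation of \eqref{eq:weights} used only that the factors $c$ are nonnegative and equal to one along the generating history. It thus applies to all three filters. For the DBF, $b^h=\ind\{h\text{ is exact}\}$ is the likelihood of the record, so \eqref{eq:weights} is Bayes' rule and the DBF gives the true posterior under \eqref{eq:pointmass}.

Scaling $\bE$ and $\bR_j$ by $\varepsilon$ leaves \eqref{eq:gain} unchanged. At every step of the ZMF and of the GSF, the matrices $\bE$ and $\bH$ are therefore proportional to $\varepsilon$, while centers and innovations do not depend on $\varepsilon$. An exact history has $b^h=1$. Any other history has a fixed innovation $\bnu\ne\0$. In the ZMF its factor $c$ vanishes for all small $\varepsilon$, because $\zon{\0}{\bH}$ shrinks to the origin. In the GSF the factor \eqref{eq:gsf} tends to zero.

All factors lie in $[0,1]$, so $b^h\to\ind\{h\text{ is exact}\}$ in both filters. As there are finitely many histories, the ZMF attains these limits for all $\varepsilon$ below one threshold $\varepsilon^*>0$. The denominator of \eqref{eq:weights} is at least the prior of the generating history, so both claims about the weights follow. For $\varepsilon<\varepsilon^*$ only exact histories have positive ZMF weight, which gives the claim about the centers. Finally, each GSF component has a fixed mean and a covariance proportional to $\varepsilon^2$, and so tends weakly to the point mass at its mean. The finite mixture therefore tends weakly to the DBF posterior.
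\end{proof}

\begin{thebibliography}{99}

\bibitem{alamo}
T.~Alamo, J.~M. Bravo, and E.~F. Camacho.
Guaranteed state estimation by zonotopes.
\emph{Automatica}, 41(6):1035--1043, 2005.

\bibitem{alspach}
D.~L. Alspach and H.~W. Sorenson.
Nonlinear Bayesian estimation using Gaussian sum approximations.
\emph{IEEE Transactions on Automatic Control}, 17(4):439--448, 1972.

\bibitem{combastel}
C.~Combastel.
Zonotopes and Kalman observers: Gain optimality under distinct uncertainty paradigms and robust convergence.
\emph{Automatica}, 55:265--273, 2015.

\bibitem{zmf}
R.~A. Gonz\'alez, A.~L. Cede\~no, and V.~Puig.
The zonotopic mixture filter.
arXiv:2608.17897, 2026.

\bibitem{kailath}
T.~Kailath, A.~H. Sayed, and B.~Hassibi.
\emph{Linear Estimation}.
Prentice Hall, 2000.

\bibitem{kalman}
R.~E. Kalman.
A new approach to linear filtering and prediction problems.
\emph{Journal of Basic Engineering}, 82(1):35--45, 1960.

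\bibitem{kousik}
S.~Kousik.
Zonotents: Densities on robust sets enable probabilistic order reduction.
arXiv:2611.38308, 2026.

\bibitem{li}
T.~Li, Y.~Li, L.~Zhang, and J.~Dong.
The invariant zonotopic set-membership filter for state estimation on groups.
arXiv:2506.08530, 2025.

\bibitem{nassreddine}
G.~Nassreddine, F.~Abdallah, and T.~Den{\oe}ux.
State estimation using interval analysis and belief-function theory: Application to dynamic vehicle localization.
\emph{IEEE Transactions on Systems, Man, and Cybernetics, Part B}, 40(5):1205--1218, 2010.

\bibitem{sarkka}
S.~S\"arkk\"a.
\emph{Bayesian Filtering and Smoothing}.
Cambridge University Press, 2013.

\bibitem{scott}
J.~K. Scott, D.~M. Raimondo, G.~R. Marseglia, and R.~D. Braatz.
Constrained zonotopes: A new tool for set-based estimation and fault detection.
\emph{Automatica}, 69:126--136, 2016.

\end{thebibliography}
\end{document}
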